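# Note on the worst-case rate of Thompson sampling that redraws at every decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decision support systems must learn from a single stream of data whose content depends on their own recommendations. Hu et al. (2019) proposed a version of Thompson sampling for this setting that draws a new parameter value before every decision. They obtained regret of order $\{\log(t)/t\}^{1/2}$, assuming that the data so generated yield a root-$t$ consistent estimator. We study what can be guaranteed without that assumption. In a normal location model with a continuum of actions, the regret of the recommended strategy can vanish arbitrarily slowly, although every candidate strategy would by itself yield a root-$t$ consistent estimator. The regret of the decisions actually taken does admit a rate. Consider problems with bounded utility, discount factor $\gamma$, general state and action spaces, transition laws that are smooth in a $q$-dimensional parameter, and a prior with exponential tails. With exact posterior draws and exact planning, the worst-case Bayes regret, averaged over $T$ decisions, is
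$$\exp\left[-\{1+o(1)\}\left\{\frac{8\log(1/\gamma)\log T}{\max(q,2)}\right\}^{1/2}\right].$$
This tends to zero more slowly than any power of $T$. Holding each draw for a geometric number of decisions gives a polynomial rate over the same class.

## 1. Introduction

In infectious disease control, resource management and mobile health, an intervention may have to be sustained for some time before it yields any benefit or information. An algorithm that randomizes its recommendations in order to learn can therefore interrupt its own experiments. The risk grows with the number of available decisions, since successive randomizations are then less likely to agree.

Hu et al. (2019) adapted the heuristic of Thompson (1933) to large discounted problems with parametric dynamics. Their algorithm needs neither returns to a reference state nor long periods under a fixed strategy, both of which are required by Gopalan & Mannor (2015). Their analysis assumes root-$t$ consistency along the path that the algorithm generates, which is a condition on how well it explores. We ask how far their guarantee extends when conditions are placed only on the model and the prior.

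For bounded utilities and smooth parametric dynamics, we show that: (i) the regret of the recommended strategy, which is their criterion, satisfies no general rate; (ii) for exact Thompson sampling and priors with exponential tails, the time-averaged Bayes regret of the decisions taken has the worst-case rate displayed above; and (iii) for $q\ge2$, a single problem attains this rate, with a lower bound that holds at every parameter value and also applies to their approximate algorithm.

Thompson sampling that redraws at every decision has been analysed by Ortega & Braun (2010), Kim (2017), Banjević & Kim (2019), Gimelfarb & Kim (2023) and Adelman et al. (2024), under identifiability or ergodicity conditions. Another line of work holds each draw for an episode or an effective horizon (Strens, 2000; Osband et al., 2013; Leike et al., 2016; Xu et al., 2024; Goo & Hong, 2026). We know of no earlier rate for redrawing at every decision that covers all smooth parametric models.

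The closest negative result is due to Russo et al. (2018, §7.5), who give a chain on which frequent redrawing takes time exponential in the length of the chain. Our examples build on their idea. A fixed chain does not determine a worst-case rate, however, because discounting limits the value of a long chain and smoothness limits the disagreement between nearby draws. Our main result is an upper bound showing that our examples trade off these two constraints in the worst possible way.

The upper bound uses the exchangeability argument of Osband et al. (2013) and the information accounting of Russo & Van Roy (2016); Dong & Van Roy (2018) combined the latter with quantization. It also uses the change of variables of Minty (1962), which Carlier et al. (2023) and Eckstein & Nutz (2024) applied to regularized optimal transport. Eckstein & Nutz also use martingale couplings to cancel first-order terms. The new step is a recursion over both the depth of a plan and the precision with which successive draws agree.

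Section 2 describes the setting, Section 3 states the results, and Section 4 constructs the examples. Section 5 discusses open problems. All proofs are in the Supplementary material below.

## 2. Thompson sampling with smooth parametric models

At each time $t=1,2,\ldots$ the decision maker sees a state $S^t$ and chooses an action $A^t$, both in Borel spaces. The next state has law $P_{\theta^*}(\cdot\mid S^t,A^t)$, where $\theta^*\in\mathbb R^q$, and the utility is $U^t=U(S^{t+1},A^t,S^t)$ for a known function $U$. The first state is fixed.

A strategy $\pi$ is a measurable map from states to actions. Let $V_\theta(s,\pi)$ be the mean of $\sum_{t\ge1}\gamma^{t-1}U^t$ when $\pi$ is followed from $s$ under $\theta$, where $\gamma\in(0,1)$. For a family of strategies $\Pi=\{\pi_\theta:\theta\in\mathbb R^q\}$, write
$$V_\theta(s)=V_\theta(s,\pi_\theta),\qquad Q_\theta(s,a)=\int\{U(s',a,s)+\gamma V_\theta(s')\}\,P_\theta(ds'\mid s,a).$$

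Let $\mathrm{KL}$ denote Kullback–Leibler divergence and $\|\mu\|_1=\sup_{|g|\le1}\int g\,d\mu$. We use the following assumptions, in which $L\ge1$ is a constant.

(B1) The utility satisfies $|U|\le1$. The maps $P_\theta(\cdot\mid s,a)$ and $\pi_\theta(s)$ are jointly measurable, and $\pi_\theta$ is optimal under $\theta$, that is, $Q_\theta(s,a)\le V_\theta(s)$ for all $s$ and $a$.

(B2) At every $(s,a)$, and for all $\theta,u\in\mathbb R^q$,
$$\mathrm{KL}(P_\theta,P_{\theta+u})\le L\|u\|^2,\qquad \|P_{\theta+u}+P_{\theta-u}-2P_\theta\|_1\le L\|u\|^2 .$$

(B3) The prior $w^1$ satisfies $w^1(\|\theta\|>R)\le Le^{-R/L}$ for all $R>0$.

Assumption (B2) bounds the information in a transition from above. It allows transitions that carry no information at all.

Let $H^t=(S^1,A^1,\ldots,A^{t-1},S^t)$, and let $w^t$ be the posterior given $H^t$. At each time, *exact Thompson sampling* makes a fresh draw $\widetilde\theta^t\sim w^t$, sets $\widehat\pi^t=\pi_{\widetilde\theta^t}$, and takes the action $A^t=\widehat\pi^t(S^t)$.

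*Approximate Thompson sampling* is the algorithm of Hu et al. (2019). It draws $\widetilde\theta^t$ from a normal law centred at the maximum likelihood estimator. As in their influenza study, we take the covariance to be the inverse observed information; while that information is singular, we draw from $N(0,I)$. The strategy $\widehat\pi^t$ maximizes over $\Pi$ the mean discounted utility under $\widetilde\theta^t$ of the first $r^t$ decisions from $S^1$. We allow any sequence $r^t\ge2$.

We consider the *strategy regret* and the *decision regret*,
$$\mathcal R^t=V_{\theta^*}(S^1)-V_{\theta^*}(S^1,\widehat\pi^t),\qquad \Delta^t=V_{\theta^*}(S^t)-Q_{\theta^*}(S^t,A^t).$$
The first is the criterion of Hu et al. (2019). The second measures the utility that is actually lost, because telescoping gives
$$E\Big\{V_{\theta^*}(S^t)-\sum_{k\ge0}\gamma^kU^{t+k}\Big\}=\sum_{k\ge0}\gamma^kE\Delta^{t+k}.$$
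Define the average Bayes regret $\mathcal B^T=T^{-1}\sum_{t=1}^TE\Delta^t$, where the expectation includes $\theta^*\sim w^1$. Throughout,
$$c=\log(1/\gamma),\qquad d=\max(q,2),\qquad \psi_q(t)=\exp\{-(8c\log t/q)^{1/2}\},$$
and $C$ denotes positive constants that depend only on $q$, $\gamma$ and $L$.

## 3. Asymptotic properties

The first two theorems apply both to approximate Thompson sampling and to exact Thompson sampling with prior $N(0,I)$.

**Theorem 1.** *Let $q\ge1$, $\gamma\in(0,1)$, and let $\delta_t>0$ tend to zero. There is a problem with a continuum of actions, satisfying (B1) and (B2), such that the following hold for every $\theta^*$.*

*(i) Every strategy in $\Pi$ produces an independent $N(\theta^*,I)$ observation at every second decision, and the plug-in maximum likelihood rule has $\mathcal R^t=O_P(1/t)$.*

*(ii) Under either form of Thompson sampling, $\mathcal R^t/\delta_t\to\infty$ in probability.*

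This does not contradict Hu et al. (2019). It shows that their assumption of root-$t$ consistency does not follow from smoothness together with root-$t$ consistency under each candidate strategy. By (i), the slow convergence is caused by the randomization.

**Theorem 2.** *Let $q\ge1$ and $\gamma\in(0,1)$. There is a problem with a continuum of actions, satisfying (B1) and (B2), such that under either form of Thompson sampling and for every $\theta^*$,*
$$\mathrm{pr}_{\theta^*}\{\Delta^t\ge C^{-1}(\log t)^{-2}\psi_q(t)\}\to1\qquad(t\to\infty).$$

Unlike the strategy regret, the average decision regret of exact Thompson sampling cannot be made arbitrarily slow.

**Theorem 3.** *Assume (B1)–(B3). For all $T\ge2$, exact Thompson sampling satisfies*
$$\mathcal B^T\le\psi_d(T)\exp\{C(\log T)^{1/3}\}.$$

The bound requires no identifiability or recurrence, and it does not depend on the size of the state or action space.

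**Corollary 1.** *Fix $q\ge1$, $\gamma\in(0,1)$, and $L\ge1$ large enough that $N(0,I)$ satisfies (B3). For exact Thompson sampling, with the supremum taken over all problems and priors satisfying (B1)–(B3),*
$$\log\sup\mathcal B^T=-\left\{\frac{8\log(1/\gamma)\log T}{\max(q,2)}\right\}^{1/2}+O\{(\log T)^{1/3}\}.$$

The exponent has a simple interpretation. A project that takes $m$ decisions and earns a margin $\beta$ is worth $\gamma^m\beta$. In a smooth model, draws within about $\beta^{1/2}$ of one another agree that it should continue. Completing it may therefore take about $\beta^{-qm/2}$ decisions. Subject to $\beta^{-qm/2}=T$, the value at stake is largest when $\beta=\gamma^m$, and it then equals $\psi_q(T)$. Theorem 3 shows that, for $q\ge2$, random transitions, irregular priors and disagreement at several scales cannot change the leading term of the exponent.

The slow rate is not forced by the class of problems, as can be seen from the geometric resampling scheme of Xu et al. (2024).

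**Proposition 1.** *Assume (B1)–(B3). Modify exact Thompson sampling so that at each $t\ge2$, independently with probability $\gamma$, it keeps the previous draw. Then $\mathcal B^T\le C(\log T)^2\,T^{-2/(d+4)}$ for all $T\ge2$.*

## 4. Illustrative examples

### 4.1. Projects that can be restarted

Fix non-decreasing positive integers $m_n$ and non-increasing numbers $\beta_n\in(0,1/2]$. Put
$$W_n=\gamma^{m_n}\beta_n,\qquad\kappa=2^{-q/2},\qquad \ell(z)=1-\exp(-\|z\|^2/4).$$

The process passes through stages $n=1,2,\ldots$, beginning idle in stage 1. In stage $n$ it is either idle or in a state $(n,j,x)$. In the latter case, a project with design $x\in\mathbb R^q$ needs $j\in\{1,\ldots,m_n\}$ further decisions. The actions are as follows.

- An action $a\in\mathbb R^q$ abandons any current project and moves to $(n,m_n,a)$.
- The action *continue* leaves an idle state unchanged, and moves $(n,j,x)$ to $(n,j-1,x)$ if $j\ge2$.
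- From $(n,1,x)$, *continue* completes the project. The process becomes idle in stage $n+1$, and the idle state records an observation $Y\sim N(\theta^*,I)$.

Utility is zero except on completion, when it is
$$\exp(-\|Y-x\|^2/2)+\kappa(\beta_n-\gamma W_{n+1}-1).$$
This lies in $[-1,1]$, and its mean under $\theta$ is $\kappa\{\beta_n-\gamma W_{n+1}-\ell(\theta-x)\}$.

Let $\pi_\theta$ continue at $(n,j,x)$ if $\gamma^{j-1}\{\beta_n-\ell(\theta-x)\}>W_n$. In all other cases, let it start a project with design $\theta$.

**Lemma 1.** *This problem satisfies (B1) and (B2) with $L=1$. For every state $s$ in stage $n$ and every $a\in\mathbb R^q$,*
$$V_\theta(s)\ge\kappa W_n,\qquad Q_\theta(s,a)=\kappa\max\{\gamma W_n,\;W_n-\gamma^{m_n}\ell(\theta-a)\}.\tag{1}$$
*If $m_1=1$, approximate Thompson sampling selects $\widehat\pi^t=\pi_{\widetilde\theta^t}$.*

Each $\pi_\theta$ completes every project that it starts. Thompson sampling completes a project only if $m_n$ consecutive draws fall near its design. Theorem 1 uses $m_n=1$ and rapidly decreasing $\beta_n$. Theorem 2 uses $m_n=n$ and $\beta_n=\gamma^n/2$.

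### 4.2. A project that is rarely worthwhile

For $q=1$, a different example gives a larger Bayes regret. Given $T$, let $m=\lceil\{\log(2T)/c\}^{1/2}\rceil$, and define $x_0$ by $1-\Phi(x_0)=\gamma^m$, where $\Phi$ is the standard normal distribution function. The prior is $N(0,1)$.

The state consists of a position $j\in\{1,\ldots,m\}$, initially $m$, and the latest observation. The action *reset* moves to position $m$. The action *continue* moves from $j$ to $j-1$ if $j\ge2$. From $j=1$ it produces $Y\sim N(\theta^*,1)$, yields utility $1_{Y>x_0}-1/2$, and moves to $m$. All other utilities are zero. The strategy $\pi_\theta$ always continues if $\theta>x_0$ and always resets otherwise.

Here the project is worthwhile only on a rare set of parameter values, and this is why dimensions one and two have the same rate in Corollary 1.

## 5. Discussion

In smooth parametric problems with bounded utility and a prior with exponential tails, exact Thompson sampling need not hold a strategy fixed for its average Bayes decision regret to vanish. In the worst case, however, redrawing at every decision turns a polynomial rate into a subpolynomial one.

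Several questions remain. Theorem 3 averages over the prior and over time, and it assumes exact posterior draws and unconstrained optimal strategies. We have not proved an upper bound for the normal approximation in general models, or for a class $\Pi$ that excludes the optimal strategies. We also do not know the true order of the remainder in Corollary 1. Finally, the example in Section 4.1 has a continuum of actions, and it would be useful to know how the rate changes as a finite action set grows with $T$.

## Supplementary material

### S1. Proofs of Lemma 1 and Theorems 1 and 2

*Proof of Lemma 1.* Only completions depend on $\theta$. For these, the divergence in (B2) is $\|u\|^2/2$, and the second difference has norm at most $\|u\|^2\int|\Phi'''|\le\|u\|^2$.

Consider the bounded function that equals $\kappa W_n$ at idle states of stage $n$, and
$$\kappa\max\big[W_n,\;\gamma^{j-1}\{\beta_n-\ell(\theta-x)\}\big]$$
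at $(n,j,x)$. With this function as continuation value, an action $a\in\mathbb R^q$ has the value in (1). Its maximum is $\kappa W_n$, attained at $a=\theta$. The value of continuing is

- $\kappa\gamma W_n$ at an idle state;
- $\kappa\{\beta_n-\ell(\theta-x)\}$ at $(n,1,x)$;
- $\kappa\max[\gamma W_n,\gamma^{j-1}\{\beta_n-\ell(\theta-x)\}]$ at $(n,j,x)$ for $j\ge2$.

Hence the function solves the Bellman equation and $\pi_\theta$ attains the maximum. This proves (B1) and (1).

Started from $S^1$, the strategy $\pi_\vartheta$ always uses design $\vartheta$ and spends exactly $m_n+1$ decisions in stage $n$. If $m_1=1$ and $r\ge2$, its $r$-step value under $\theta$ is therefore a constant minus a positive multiple of $\ell(\theta-\vartheta)$. The unique maximizer is $\vartheta=\theta$. ∎

We next record three facts that hold for both samplers when $m_1=1$. Let $J^t$ be the stage at time $t$.

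First, within stage $n$ the draws are conditionally independent with a common normal law. Its covariance is $I/n$ for the exact sampler and $I/\max(n-1,1)$ for the approximate sampler, so its density is at most $\{n/(2\pi)\}^{q/2}$. For $\beta\le1/2$, the inequality $\ell(z)\le\beta$ implies $\|z\|^2\le8\beta$. Enclosing this ball in a cube gives, for any $x$ determined by the past,
$$\mathrm{pr}_{\theta^*}\{\ell(\widetilde\theta^t-x)\le\beta\mid H^t\}\le(6J^t\beta)^{q/2}.\tag{2}$$

Second, put $p_n=(6n\beta_n)^{q/2}$. By (2), the conditional probability of continuing at any decision in stage $n$ is at most $p_n$. Leaving the stage requires $m_n$ consecutive continuations, so a union bound over the time at which they begin gives
$$\mathrm{pr}_{\theta^*}(J^t>n)\le t\,p_n^{m_n}.\tag{3}$$

Third, $J^t\to\infty$ almost surely. To see this, choose a ball so small that $\ell(\theta-x)<(1-\gamma)\beta_n$ for all $\theta$ and $x$ in it. A draw in the ball then continues any stage-$n$ project whose design is in the ball. Thus $2m_n$ consecutive draws in the ball end the stage, and so the stage ends almost surely.

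*Proof of Theorem 1.* Take $m_n=1$. Each $\pi_\vartheta$ completes a project at every second decision, and
$$V_{\theta^*}(S^1)-V_{\theta^*}(S^1,\pi_\vartheta)=\frac{\kappa\gamma}{1-\gamma^2}\,\ell(\theta^*-\vartheta).\tag{4}$$
The maximum likelihood estimator is the mean of the observations, taken to be zero before the first one. It is constant within a stage, so the plug-in rule also completes a project at every second decision. Now (4) gives (i).

Let $n_t=\lceil\delta_t^{-1/2}\rceil$. For each $n$, only finitely many $t$ have $n_t=n$. We can therefore choose $\beta_n$ decreasing so quickly that $tp_{n_t}\le1/n_t$ for all $t$. By (2) and (3), for any fixed $K>0$ and all large $t$,
$$\mathrm{pr}_{\theta^*}\{\ell(\widetilde\theta^t-\theta^*)\le K\delta_t\}\le n_t^{-1}+(6Kn_t\delta_t)^{q/2}\to0 .$$
Together with (4), this gives (ii). ∎

*Proof of Theorem 2.* Take $m_n=n$ and $\beta_n=\gamma^n/2$, so that $W_n=\gamma^{2n}/2$ and $p_n=(3n\gamma^n)^{q/2}\to0$. Put
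$$x_t=\{2\log t/(qc)\}^{1/2},\qquad n_t=\lceil x_t+c^{-1}\log\log t\rceil .$$
Since $\log(3n_t)=\tfrac12\log\log t+O(1)$, we have $cn_t-\log(3n_t)\ge cx_t$ for large $t$. Hence (3) gives
$$\mathrm{pr}_{\theta^*}(J^t>n_t)\le t\exp(-qcx_tn_t/2)=\exp\{-qcx_t(n_t-x_t)/2\}\to0 .$$

By (2), with conditional probability at least $1-2p_{J^t}$, we have both $A^t=\widetilde\theta^t$ and $\ell(\theta^*-\widetilde\theta^t)>\beta_{J^t}$. This event has probability tending to one because $J^t\to\infty$. On it, (1) gives $\Delta^t\ge\kappa(1-\gamma)\gamma^{2J^t}/2$. Finally,
$$\gamma^{2n_t}\ge\gamma^2(\log t)^{-2}e^{-2cx_t}=\gamma^2(\log t)^{-2}\psi_q(t).\qquad∎$$

### S2. Replacing a draw by a nearly fresh draw

Assume (B1)–(B3) from now on. Let $\mathcal F$ be the class of $M$-Lipschitz functions $f:\mathbb R^q\to[-M,M]$ for which $f+M\|\cdot\|^2/2$ is convex. This class is closed under pointwise suprema.

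**Lemma 2.** *There is $M\ge2/(1-\gamma)$, depending only on $\gamma$ and $L$, such that $\mathcal F$ contains the functions $\theta\mapsto V_\theta(s,\pi)$, $\theta\mapsto V_\theta(s)$ and $\theta\mapsto\|P_\theta(\cdot\mid s,a)-\mu\|_1$, for all $s$, $a$, $\pi$ and probability measures $\mu$.*

*Proof.* Pinsker's inequality gives $\|P_{\theta+u}-P_\theta\|_1\le(2L)^{1/2}\|u\|$. The law of $k$ transitions under $\pi$ therefore has first differences of norm at most $k(2L)^{1/2}\|u\|$. Write $\mu$ for the law of $k-1$ transitions, and use subscripts $+,-,0$ for $\theta+u,\theta-u,\theta$. Then
$$\mu_+P_++\mu_-P_--2\mu_0P_0=(\mu_++\mu_--2\mu_0)P_0+\mu_0(P_++P_--2P_0)+\sum_\pm(\mu_\pm-\mu_0)(P_\pm-P_0).$$
By induction, the law of $k$ transitions has second differences of norm at most $2k^2L\|u\|^2$. Summing with weights $\gamma^{k-1}$ proves the claim for $V_\theta(s,\pi)$, because a continuous midpoint convex function is convex. The second function is a supremum of these over $\pi$. The third is the supremum over $|g|\le1$ of $\int g\,d(P_\theta-\mu)$, to which (B2) applies directly. ∎

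Fix a probability measure $w$ on $\mathbb R^q$ and $R\ge1$. For a positive integer $n$, let $\mathcal K_n$ be the set of Markov kernels $K$ that preserve $w$ and satisfy $K(\theta,\cdot)\le nw$ for every $\theta$. The only member of $\mathcal K_1$ is independent redrawing from $w$.

**Lemma 3.** *For every $n$ there is $K\in\mathcal K_n$ such that*
$$\int\sup_{f\in\mathcal F}\{f(\theta)-Kf(\theta)\}\,w(d\theta)\le\omega(n),\qquad\omega(n)=C\{R^2n^{-2/d}+w(\|\theta\|>R)\}.$$

The supremum is inside the integral, so one kernel serves all states, however they are correlated with $\theta$.

*Proof.* Choose a measurable map $x(\cdot)$ with finite range in the ball of radius $R$, such that $\|x(\theta)-\theta\|\le1/n$ whenever $\|\theta\|\le R$. Then
$$|f(\theta)-f\{x(\theta)\}|\le M/n+2M1_{\|\theta\|>R}\qquad(f\in\mathcal F).$$
Let $p$ be the law of $x(\theta)$ under $w$. Let $\mathcal G$ be the set of laws $\Gamma$ of a pair $(X,X')$ that have both marginals equal to $p$ and satisfy $\Gamma\le n\,p\otimes p$. Each $\Gamma\in\mathcal G$ defines a member of $\mathcal K_n$ by
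$$K(\theta,d\theta')=\frac{\Gamma\{x(\theta),x(\theta')\}}{p\{x(\theta)\}\,p\{x(\theta')\}}\,w(d\theta'),$$
with $K(\theta,\cdot)=w$ on the null set where $p\{x(\theta)\}=0$. Rounding $\theta$ and $\theta'$ changes the integral in the lemma by at most $2M/n+4Mw(\|\theta\|>R)$, which is of the required order.

For $f\in\mathcal F$ and any $x$, there is a vector $v$ with $\|v\|\le1$ such that
$$f(x)-f(x')\le M\{v^{\mathrm T}(x-x')+\|x-x'\|^2/2\}\qquad\text{for all }x'.$$
It therefore suffices to show that
$$\min_{\Gamma\in\mathcal G}\max_vE_\Gamma\{v(X)^{\mathrm T}(X-X')+\|X-X'\|^2/2\}\le CR^2n^{-2/d},\tag{5}$$
where $v$ ranges over maps from the support of $p$ to the unit ball. Both sets are convex, compact and finite-dimensional, and the objective is affine in each argument. By the minimax theorem we may fix $v$ and then choose $\Gamma$.

Put $z(x)=v(x)+2x\in[-3R,3R]^q$. If $\Gamma$ is symmetric, the objective in (5) equals
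$$\tfrac12E\big[\{v(X)-v(X')+X-X'\}^{\mathrm T}(X-X')\big]\le\tfrac18E\|z(X)-z(X')\|^2,$$
by the inequality $a^{\mathrm T}b\le\|a+b\|^2/4$.

We now order the points along a space-filling curve. There is a surjection from $[0,1]$ to $[0,1]^q$ that is Hölder continuous with exponent $1/q$ (Milne, 1980). Rescaling gives a surjection $\phi:[0,1]\to[-3R,3R]^q$ with $\|\phi(u)-\phi(u')\|\le CR|u-u'|^{1/d}$. Choose $u(x)$ such that $\phi\{u(x)\}=z(x)$. Let $F$ be a quantile map that sends the uniform law on $(0,1]$ to $p$ and makes $u\circ F$ non-decreasing.

Select one of the $n$ intervals $((i-1)/n,i/n]$ uniformly at random, draw $\xi$ and $\xi'$ independently and uniformly from it, and set $(X,X')=(F(\xi),F(\xi'))$. The law of this pair is symmetric and belongs to $\mathcal G$. If $l_i$ is the oscillation of $u\circ F$ on the $i$th interval, then $\sum_il_i\le1$. Since $2/d\le1$, Jensen's inequality gives
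$$E\|z(X)-z(X')\|^2\le CR^2n^{-1}\sum_il_i^{2/d}\le CR^2n^{-2/d}.$$
This proves (5). ∎

We shall also use the following consequence. Suppose that $\theta\sim w$, and that a variable $Z$, possibly dependent on $\theta$, has law at most $\Lambda\nu$. Let $f_z\in\mathcal F$ depend measurably on $z$. Then, for every positive integer $N$,
$$Ef_Z(\theta)\le\omega(N)+\Big\{N\Lambda\iint f_z(\vartheta)^2\,w(d\vartheta)\,\nu(dz)\Big\}^{1/2}.\tag{6}$$
Indeed, given $(\theta,Z)$, draw $\theta'$ from the kernel of Lemma 3 with $n=N$. Then $Ef_Z(\theta)\le\omega(N)+Ef_Z(\theta')$. The law of $(\theta',Z)$ is at most $N\Lambda\,w\otimes\nu$, and the Cauchy–Schwarz inequality gives (6).

### S3. Regret when the posterior is held fixed

Fix $w$ and a state $s$. The conditional Bayes regret of one decision is
$$G(w,s)=\iint\big[V_{\theta''}(s)-Q_{\theta''}\{s,\pi_{\theta'}(s)\}\big]\,w(d\theta')\,w(d\theta'').$$

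Write $\bar P=\int P_\theta\,w(d\theta)$ and $e(\theta,s,a)=\|P_\theta(\cdot\mid s,a)-\bar P(\cdot\mid s,a)\|_1$. The *frozen chain* starts at $S_0=s$, takes actions $A_j=\pi_{\theta_j}(S_j)$ with independent draws $\theta_j\sim w$, and moves according to $\bar P$. Let $\mu_j$ and $\nu_j$ be the laws of $S_j$ and $(S_j,A_j)$, and put
$$\epsilon_h(w,s)=\sum_{j=0}^{h-1}\iint e^2\,dw\,d\nu_j .$$
The next lemma shows that the regret is small whenever the frozen chain is unlikely to meet an informative transition.

**Lemma 4.** *Let $b,h\ge2$ and $N\ge1$ be integers, and suppose that $\lambda=(2/d)\log b-\log(h+1)>0$. Then*
$$G(w,s)\le Ch^2R^2\exp\{\lambda-2(c\lambda h)^{1/2}\}+C(1-\gamma)^{-h}\big[\omega(N)+\{Nb^h\epsilon_h(w,s)\}^{1/2}\big].$$

*Proof.* Put $\zeta=2(1-\gamma)^{-1}[\omega(N)+\{Nb^h\epsilon_h(w,s)\}^{1/2}]$.

*Step 1: one transition.* Suppose that $\theta'$ and $\theta''$ each have law $w$, and that $(S,A)$ has law at most $b^h\nu_j$ for some $j<h$. Their dependence is arbitrary. Given all of them, let $S'\sim\bar P(\cdot\mid S,A)$.

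Since $|U+\gamma V_\theta|\le(1-\gamma)^{-1}$, replacing $P_\theta$ by $\bar P$ in the integral defining $Q_\theta(s,a)$ changes it by at most $e(\theta,s,a)/(1-\gamma)$. After this replacement, the utility terms in $Q_{\theta'}-Q_{\theta''}$ cancel. By Lemma 2 we may apply (6) to $e$, once with $\theta'$ and once with $\theta''$. This gives
$$E\{Q_{\theta'}(S,A)-Q_{\theta''}(S,A)\}\le\gamma E\{V_{\theta'}(S')-V_{\theta''}(S')\}+\zeta.\tag{7}$$

*Step 2: a recursion.* For a kernel $K$ that preserves $w$, and for $\Lambda\ge1$, define
$$D_j(K,\Lambda)=\sup E\{V_\theta(S)-V_{\theta'}(S)\}.$$
The supremum is over all joint laws for which $\theta\sim w$, the law of $S$ is at most $\Lambda\mu_j$, and $\theta'\sim K(\theta,\cdot)$ given $(\theta,S)$. For $j\ge1$ and $k\ge0$, set
$$\rho(j,k)=\inf_{K\in\mathcal K_{b^k}}D_j(K,b^{j(k+1)}).$$
Lemma 3 gives
$$\rho(j,k)\le\omega(b^k).\tag{8}$$
We claim that
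$$\rho(j,k)\le\rho(j,k+1)+\gamma\rho(j+1,k)+\zeta\qquad\text{if }(j+1)(k+1)\le h.\tag{9}$$

Take any $K'\in\mathcal K_{b^{k+1}}$ and $K\in\mathcal K_{b^k}$. The kernel $K'K$, which applies $K'$ and then $K$, belongs to $\mathcal K_{b^k}$. Let $(\theta,S)$ have any joint law for which $\theta\sim w$ and the law of $S$ is at most $b^{j(k+1)}\mu_j$. Using fresh randomness at each step, generate
$$\theta'\sim K'(\theta,\cdot),\qquad A=\pi_{\theta'}(S),\qquad\theta''\sim K(\theta',\cdot),\qquad S'\sim\bar P(\cdot\mid S,A).$$

Because $K'(\theta,\cdot)\le b^{k+1}w$, the law of $(S,\theta')$ is at most $b^{(j+1)(k+1)}\mu_j\otimes w$. Hence the laws of $(S,A)$ and $S'$ are at most $b^{(j+1)(k+1)}$ times $\nu_j$ and $\mu_{j+1}$, respectively. By (B1),
$$V_\theta(S)-V_{\theta''}(S)\le\{V_\theta(S)-V_{\theta'}(S)\}+\{Q_{\theta'}(S,A)-Q_{\theta''}(S,A)\}.$$
Given $(\theta',S')$, the law of $\theta''$ is $K(\theta',\cdot)$. Taking expectations, using (7), and taking the supremum over the law of $(\theta,S)$ therefore gives
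$$D_j(K'K,b^{j(k+1)})\le D_j(K',b^{j(k+2)})+\gamma D_{j+1}(K,b^{(j+1)(k+1)})+\zeta .$$
Taking infima over $K'$ and $K$ proves (9).

*Step 3: solving the recursion.* In the definition of $G(w,s)$ we may replace $V_{\theta''}(s)$ by $V_{\theta'}(s)=Q_{\theta'}\{s,\pi_{\theta'}(s)\}$, because both draws have law $w$. Then (7), with $j=0$, gives $G(w,s)\le\gamma\rho(1,0)+\zeta$.

Apply (9) repeatedly, and use (8) as soon as $(j+1)(k+1)>h$. Every pair reached has $1\le j\le h$ and $0\le k\le h-1$. Counting lattice paths shows that its total coefficient is at most $\gamma^j\binom{j+k}{k}$. These coefficients sum to at most
$$\sum_{k=0}^{h-1}(1-\gamma)^{-k-1}\le\gamma^{-1}(1-\gamma)^{-h}.$$
Thus the terms $\zeta$, together with the terms $Cw(\|\theta\|>R)\le\omega(N)$ arising from (8), contribute at most $C(1-\gamma)^{-h}\zeta$.

There are at most $h^2$ terminal pairs. Since $\binom{j+k}{k}\le(h+1)^k$, the remaining contribution of each is at most
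$$CR^2\gamma^j(h+1)^kb^{-2k/d}=CR^2e^{-cj-\lambda k}.$$
At a terminal pair, the arithmetic–geometric mean inequality gives $c(j+1)+\lambda(k+1)\ge2(c\lambda h)^{1/2}$. The lemma follows. ∎

### S4. Proof of Theorem 3

**Lemma 5.** *Under exact Thompson sampling, $\sum_{t=1}^TE\,\epsilon_h(w^t,S^t)\le Ch^3\log(T+h)$.*

*Proof.* Let $I^t$ be the mutual information between $\theta^*$ and $H^t$. For $t\ge2$, round $\theta^*$ to the nearest point $\bar\theta$ of $t^{-1/2}\mathbb Z^q$. By (B3), the entropy of $\bar\theta$ is at most $C\log t$. By (B2), the divergence of the law of $H^t$ under $\theta^*$ from its law under $\bar\theta$ is at most $Lq$. This also bounds the conditional mutual information given $\bar\theta$, so
$$I^t\le C\log t.\tag{10}$$

Condition on $H^t$. Let $\mathbb P$ be the joint law of $\theta^*$ and the next $h$ actions and transitions. Let $\mathbb Q$ be the law under which the parameter has law $w^t$ and is independent of the frozen chain for $(w^t,S^t)$. Write $\bar P^u=\int P_\theta\,w^u(d\theta)$. By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb Q)$ is the sum over $j=0,\ldots,h-1$ of an action term and a transition term.

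The two action laws are the images of $w^{t+j}$ and $w^t$ under the same map. The mean of the action term is therefore at most
$$E\,\mathrm{KL}(w^{t+j},w^t)=I^{t+j}-I^t.$$
Given $(H^{t+j},A^{t+j})$, the parameter has law $w^{t+j}$. With all kernels evaluated at $(S^{t+j},A^{t+j})$, the mean of the transition term is thus
$$E\,\mathrm{KL}(P_{\theta^*},\bar P^t)=E\,\mathrm{KL}(P_{\theta^*},\bar P^{t+j})+E\,\mathrm{KL}(\bar P^{t+j},\bar P^t)\le(I^{t+j+1}-I^{t+j})+(I^{t+j}-I^t).$$
Consequently $E\,\mathrm{KL}(\mathbb P,\mathbb Q)\le2h(I^{t+h}-I^t)$.

Let $g$ be the sum of $e^2$ over the $h$ steps, with $e$ defined using $\bar P^t$. Then $0\le g\le4h$ and $E_{\mathbb Q}g=\epsilon_h(w^t,S^t)$. Pinsker's inequality, applied to the transition terms, gives $E_{\mathbb P}g\le2\,\mathrm{KL}(\mathbb P,\mathbb Q)$. Densities $f_1$ and $f_2$ of $\mathbb P$ and $\mathbb Q$ satisfy
$$f_2\le2f_1+2(f_1^{1/2}-f_2^{1/2})^2,\qquad\int(f_1^{1/2}-f_2^{1/2})^2\le\mathrm{KL}(\mathbb P,\mathbb Q).$$
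Hence $E_{\mathbb Q}g\le12h\,\mathrm{KL}(\mathbb P,\mathbb Q)$, and $E\,\epsilon_h(w^t,S^t)\le24h^2(I^{t+h}-I^t)$. The sum over $t\le T$ is at most $24h^3I^{T+h}$, and (10) completes the proof. ∎

*Proof of Theorem 3.* We have $E\Delta^t=EG(w^t,S^t)$ and $G\le2/(1-\gamma)$, so it suffices to treat large $T$. Put $x=\log T$ and
$$\tau=\exp(x^{3/4}),\qquad R=x,\qquad N=\lceil\tau^{d/2}\rceil,\qquad b=\lceil\exp(x^{1/3})\rceil .$$
Let $h$ be the largest integer with $Nb^h\le T/\tau^3$. For large $T$ we have $2\le h\le x^{2/3}$ and $h\log b=x-O(x^{3/4})$. It follows that
$$0<\lambda=O(x^{1/3}),\qquad\lambda h=2x/d-O(x^{3/4}),\qquad2(c\lambda h)^{1/2}=(8cx/d)^{1/2}-O(x^{1/4}).$$

Call a time $t$ good if $\epsilon_h(w^t,S^t)\le\tau/T$ and $w^t(\|\theta\|>R)\le1/\tau$. At a good time, Lemma 4 gives
$$G(w^t,S^t)\le\psi_d(T)\exp(Cx^{1/3})+C(1-\gamma)^{-h}x^2/\tau .$$
By Markov's inequality, Lemma 5, (B3) and the identity $Ew^t=w^1$, the expected proportion of times $t\le T$ that are not good is at most
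$$Ch^3x/\tau+\tau Le^{-x/L}.$$
Both this proportion and the term $C(1-\gamma)^{-h}x^2/\tau$ are $O\{\exp(-x^{3/4}/2)\}$, which is $o\{\psi_d(T)\}$. ∎

### S5. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Theorem 3 gives the upper bound. For $q\ge2$, integrate Theorem 2 over the prior. By dominated convergence, $E\Delta^t\ge C^{-1}(\log t)^{-2}\psi_q(t)$ for all large $t$. The right-hand side decreases in $t$, so $\mathcal B^T\ge C^{-1}(\log T)^{-2}\psi_q(T)$ for large $T$.

For $q=1$, use the problem of Section 4.2, which satisfies (B2) as in Lemma 1. Put $g(\theta)=\max\{\Phi(\theta-x_0)-1/2,\,0\}$. The Bellman equation is solved by
$$V_\theta(j)=\gamma^{j-1}g(\theta)/(1-\gamma^m),$$
and $\pi_\theta$ attains the maximum, so (B1) holds. A reset has decision regret at least $(1-\gamma)\gamma^{m-1}g(\theta^*)$.

Until the first observation, the sampler continues independently with probability $\gamma^m$ at each decision, whatever the value of $\theta^*$. The probability of any observation by time $T$ is thus at most $T\gamma^{m^2}\le1/2$. Hence, for every $t\le T$,
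$$E\Delta^t\ge\tfrac12(1-\gamma^m)(1-\gamma)\gamma^{m-1}Eg(\theta^*).$$
For large $T$ we have $1\le x_0\le(2cm)^{1/2}$, and the usual normal tail bounds give
$$Eg(\theta^*)\ge C^{-1}x_0^{-1}\{1-\Phi(x_0+1/x_0)\}\ge C^{-1}\gamma^m/x_0 .$$
Therefore $\mathcal B^T\ge C^{-1}\gamma^{2m}/x_0\ge C^{-1}(\log T)^{-1/4}\psi_2(T)$. ∎

*Proof of Proposition 1.* Call the decisions made with one draw a block. The first $T$ blocks contain the first $T$ decisions, and $\Delta^t\ge0$. It therefore suffices to bound the total regret in these blocks.

Condition on the record at the start of a block, with state $s$ and posterior $w$. Given $\theta^*$ and the new draw $\widetilde\theta$, telescoping shows that the expected sum of decision regrets in the block is $V_{\theta^*}(s)-V_{\theta^*}(s,\pi_{\widetilde\theta})$. Since $\theta^*$ and $\widetilde\theta$ are independent with law $w$, its mean equals $Ef_{\widetilde\theta}(\widetilde\theta)$, where
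$$f_z(\theta)=V_\theta(s,\pi_z)-\int V_\vartheta(s,\pi_z)\,w(d\vartheta).$$
Lemma 2 and $M\ge2/(1-\gamma)$ give $f_z\in\mathcal F$.

Under parameter $\theta$ and draw $z$, the last utility of the block has mean $(1-\gamma)V_\theta(s,\pi_z)$. Pinsker's inequality therefore gives
$$\iint f_z(\theta)^2\,w(d\theta)\,w(dz)\le2\iota/(1-\gamma)^2,$$
where $\iota$ is the conditional mutual information between $\theta^*$ and the block, including its draw and its length. The first $T$ blocks have expected total length $T/(1-\gamma)$. The argument for (10) then shows that the means of their values of $\iota$ sum to at most $C\log T$.

Apply (6) with $Z=\theta=\widetilde\theta$, $\nu=w$ and $\Lambda=1$. Averaging over the blocks and using Jensen's inequality and (B3), we obtain
$$\mathcal B^T\le C\{R^2N^{-2/d}+e^{-R/L}+(N\log T/T)^{1/2}\}.$$
Take $R=1+L\log T$ and $N=\lceil T^{d/(d+4)}\rceil$. ∎
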